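# WHEN DOES DELAYED FEEDBACK PREVENT LOCK-IN? A SQUARE-ROOT LAW FOR BANDITS WITH SELF-REINFORCING USER PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the bandit framework of Zhou et al. (2022), in which (i) the agent influences arm choices only through payments, (ii) reviews arrive after random delays, and (iii) users choose arms in proportion to a feedback function $f$ of the positive reviews received. The framework rests on *monopoly*: once payments stop, users settle on one arm. Without delay, Rubin's theorem says that this happens exactly when $\sum_n 1/f(n)<\infty$. We determine the delay distributions for which this criterion survives. It holds for every nondecreasing $f$, any number of arms, and arm-dependent delays whenever the delay tails are $O(t^{-1/2})$. Every delay distribution violating this bound admits a counterexample, with $f$ growing as fast as desired. For $f(x)=\Theta(x^\alpha)$ with $\alpha>1$, we prove monopoly with no tail condition, and show that one arm takes the market even if the agent makes $O(\sqrt t)$ payments by time $t$. The exponent $1/2$ is again optimal, and $\Theta(x^\alpha)$ cannot be relaxed to $x^{\alpha+o(1)}$.

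## 1 INTRODUCTION

On a recommendation platform, good reviews attract customers, who then write more good reviews. Zhou et al. (2021) turned this effect into a policy design: pay users until the best product dominates, and then leave them alone. Zhou et al. (2022) extended the design to reviews that arrive late. Both works build on the principle that unpaid users eventually settle on a single product. For delayed feedback, this principle is stated in Remark 1 of the latter paper for $f(x)=\Theta(x^\alpha)$, in a model with finite expected delays. That paper also asks about heavy-tailed delays, which its theorems cover only when the mean is finite.

Delay could plausibly overturn the principle. A product that has lost its customers still receives reviews from earlier purchases, and these may bring customers back. If this happened repeatedly, delay would supply the exploration that the agent otherwise has to buy. This raises three questions:

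(1) For which delay distributions does the zero-delay criterion for monopoly remain valid?

(2) Under power-law preferences, can any delay distribution keep two arms in the market? If not, how much payment is needed to do so?

(3) Can delay allow the agent to identify the best arm without paying forever?

The standard tools do not answer these questions. Rubin's proof represents the arms by independent birth processes. Delays are counted in rounds, so pulling one arm releases the reviews of the others, and independence is lost. Stochastic approximation arguments require perturbations smaller than the sampling noise. With heavy tails, the number of pending reviews can be nearly linear in $t$, while the noise has order $\sqrt t$.

Our contributions are as follows.

- **A sharp delay criterion.** The zero-delay criterion holds for all nondecreasing $f$ when the delay tails are $O(t^{-1/2})$. It fails for some $f$ under every other delay distribution (Theorem 2).
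- **Power-law preferences under arbitrary delays.** Monopoly holds with no tail condition, and $O(\sqrt t)$ payments cannot keep two arms at positive market share (Theorem 3). Both hypotheses are essentially sharp (Proposition 4).
- **Generic instances and learning.** With two arms, the criterion holds for every $f$ and all delays outside a null set of means (Theorem 5). Under the hypotheses of Theorem 2(a) or Theorem 3, identifying the best arm requires infinitely many payments almost surely. Beyond them, it can be free (Corollary 6).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the results, and Section 5 discusses examples. All proofs are in the appendix.

## 2 Related Work

Three lines of research are relevant.

**1) Bandits with Delayed Feedback:** Joulani et al. (2013) bound the cost of delay through the number of missing observations. Manegueu et al. (2020) treat heavy tails, and Lancewicki et al. (2021) allow unrestricted delays. In these models, delay affects what the learner knows but not which arms it can sample.

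**2) Self-Reinforcing Preferences and Urns:** Rubin's theorem appears in Davis (1990) and uses an embedding that goes back to Athreya & Karlin (1968). Oliveira (2009) and Gottfried & Grosskinsky (2023) refine it. The closest variants that we know update the urn in batches, of fixed size (Launay, 2012) or growing size (Sidorova, 2018). There, nothing is pending at the end of a batch. Random delays have been studied for linear urns in clinical trials, under tail conditions (Bai et al., 2002; Hu & Zhang, 2004).

We borrow two further ideas. Noise drives a process away from unstable equilibria (Pemantle, 1990). Unstable behavior can also be excluded by comparison with a perturbed or monotonically coupled copy (Tarrès, 2004; 2011).

**3) Incentivized Bandits:** Frazier et al. (2014) and Wang & Huang (2018) buy exploration with payments. Immorlica et al. (2020) obtain it by withholding part of the history. Shah et al. (2018) introduced self-reinforcing preferences to bandits. Zhou et al. (2021, Lemma 1) brought the condition $\sum_n1/f(n)<\infty$ to the incentivized setting, and Zhou et al. (2022) introduced the delayed model studied here.

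## 3 System Model

There are $K\ge2$ arms. In round $t=1,2,\ldots$, a user pulls arm $I_t$. Let $N_a(t)$ count the pulls of arm $a$ up to round $t$.

### 3.1 Delayed Feedback Modeling

A pull of arm $a$ in round $t$ yields a Bernoulli reward $X_{a,t}$ with mean $\mu_a$. The review arrives at the end of round $t+\tau_{a,t}$, where $\tau_{a,t}\in\{0,1,\ldots,\infty\}$. The pairs $(X_{a,t},\tau_{a,t})$ are independent, with a law depending only on $a$. The delay may depend on the reward.

Only positive reviews influence users. Define the *effective delay* $\xi_{a,t}$ to be $\tau_{a,t}$ if $X_{a,t}=1$, and $\infty$ otherwise. Put

$$\nu_a=\mathbb P(\xi_{a,1}<\infty),\qquad h_a(s)=\mathbb P(s<\xi_{a,1}<\infty).$$

We assume throughout that $0<\nu_a<1$. This holds if $\mu_a<1$ and positive reviews can arrive. The number of positive reviews received is

$$S_a(t)=\sum_{r\le t}1\{I_r=a,\ r+\xi_{a,r}\le t\}.$$

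The review of a pull in round $r\le t$ is *pending* at time $t$ if $t<r+\xi_{I_r,r}<\infty$. Our central condition is

$$h_a(s)=O(s^{-1/2})\quad\text{for every arm }a.\tag{SR}$$

Equivalently, $t$ consecutive pulls of an arm leave $O(\sqrt t)$ pending reviews in expectation. A finite mean delay leaves only $O(1)$.

### 3.2 User Preferences and Incentive Impact Modeling

Arm $a$ has an initial bias $\theta_a>0$ and a *level* $x_a(t)=\theta_a+S_a(t)$. Given a nondecreasing $f:(0,\infty)\to(0,\infty)$, an unpaid user chooses $a$ with probability

$$p_a(t+1)=\frac{f(x_a(t))}{\sum_i f(x_i(t))}.\tag{1}$$

In the coupon model of Zhou et al. (2022), an incentive of impact $g$ on arm $a$ changes $p_i$ to $(p_i+g1\{i=a\})/(1+g)$. Our monopoly theorems allow any choice distribution in paid rounds. Let $B_t$ be the number of paid rounds up to time $t$.

Let $\mathcal F_t$ contain the choices, rewards and delays of rounds up to $t$, including unobserved ones, together with the agent's decision for round $t+1$. A policy may use all of this information.

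### 3.3 Monopoly Modeling

An arm *survives* if it is pulled infinitely often. *Monopoly* is the event that exactly one arm survives. Rubin's condition is

$$\sum_{n\ge1}1/f(n)<\infty.\tag{R}$$

## 4 Monopoly and Incentive Cost Analysis

We begin with two facts that hold for all delays.

**Lemma 1.** *Under any policy, almost surely:*

*(i) $S_a(t)/N_a(t)\to\nu_a$ for every surviving arm;*

*(ii) if (R) fails and $B_\infty<\infty$, then every arm survives.*

Thus (R) is always necessary for monopoly. The question is whether it is sufficient.

### 4.1 Arbitrary Feedback Functions

**Theorem 2.** (Square-Root Law)

*(a) Assume (SR). For every nondecreasing $f$ satisfying (R), every $K$, all initial biases and every policy, monopoly occurs almost surely on $\{B_\infty<\infty\}$.*

*(b) Take any effective delay law violating (SR), and two arms with this law and equal biases. For every $\epsilon>0$ and every nondecreasing $f_0$, there is a nondecreasing $f\ge f_0$ satisfying (R) with the following property. Without payments, with probability at least $1-\epsilon$, both arms survive and $N_1(t)/t\to1/2$ along a deterministic sequence of times.*

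**Remark 1.** In part (b), $f$ is a staircase. On each step the two arms are equally attractive, so their levels differ by about $\sqrt t$. If many more than $\sqrt t$ reviews are pending, both arms have earned enough reviews to climb the next step before either does so. The height of the step is then irrelevant.

### 4.2 Power-Law Feedback with Arbitrary Delays

Call $f$ *power-like* with exponent $\alpha>1$ if, for some $C$,

$$f(2x)\le Cf(x),\qquad f(x)/f(y)\le C(x/y)^\alpha\qquad(1\le x\le y).$$

This includes every nondecreasing $f(x)=\Theta(x^\alpha)$. No continuity is required.

**Theorem 3.** (Arbitrary Delays) *Let $f$ be power-like and let $0<\gamma\le1/2$. For all delay laws and every policy, almost surely on $\{B_t=O(t^\gamma)\}$ there is an arm $c$ with*

$$t-N_c(t)=O(t^\gamma).$$

*If also $\gamma<1-1/\alpha$, then all but finitely many unpaid users pull $c$. In particular, monopoly occurs almost surely on $\{B_\infty<\infty\}$.*

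**Proposition 4.** (Sharpness) *Fix $\alpha>1$ and consider two identical arms.*

*(a) There are an almost surely finite delay and a nondecreasing $f$, with $x^\alpha\le f(x)\le x^{\alpha+o(1)}$, such that both arms survive with positive probability without payments.*

*(b) Let $f(x)=x^\alpha$ and use coupons of constant impact $g>1$. For every delay law, some policy achieves $N_1(t)/t\to1/2$ and $B_t=O(\sqrt t\ln t)$ almost surely.*

**Remark 2.** The amount of exploration that payments can buy therefore jumps. A budget of $O(\sqrt t)$ buys only $O(\sqrt t)$ pulls of a second arm, whatever the delays. One more logarithmic factor can buy linearly many.

### 4.3 Generic Instances and the Cost of Learning

In this subsection, delays are independent of rewards. We vary the means while fixing $f$, the biases and the delay laws.

**Theorem 5.** (Generic Means) *Let $K=2$ and assume (R), with arbitrary delay laws. For Lebesgue-almost every $(\mu_1,\mu_2)\in(0,1)^2$, under every policy, monopoly occurs almost surely on $\{B_\infty<\infty\}$.*

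Call a policy *consistent* if it does not know the means and outputs guesses that converge almost surely to the best arm whenever that arm is unique.

**Corollary 6.** *Under the hypotheses of Theorem 2(a), or for power-like $f$, every consistent policy has $B_\infty=\infty$ almost surely on every instance with a unique best arm.*

*Conversely, take any delay law violating (SR), any $\epsilon>0$, and coupons of constant impact $g>0$. Give two arms this delay, and let the first also lose each review with probability $1/2$. Then there are an $f$ satisfying (R) and a consistent policy that, on the instance $\mu=(2/3,1/3)$, never pays with probability at least $1-\epsilon$.*

## 5 Examples and Discussion

**1) Pareto Delays:** Suppose that $\mathbb P(\tau>t)\asymp t^{-\beta}$, independently of the rewards, and that no payments are made.

| Tail | Mean delay | $f=\Theta(x^\alpha)$, $\alpha>1$ | Arbitrary $f$ satisfying (R) |
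|---|---|---|---|
| $\beta>1$ | finite | monopoly | monopoly |
| $1/2\le\beta\le1$ | infinite | monopoly | monopoly |
| $0<\beta<1/2$ | infinite | monopoly | monopoly can fail |

**2) Reward Noise Is Needed:** The assumption $\nu_a<1$ cannot be removed from Theorem 2(a). Let all rewards and delays equal $1$, with $\theta=(1,3/2)$ and $f(x)=e^{x^2}$. Along the sequence $1,2,1,2,\ldots$, every user from round 3 onward chooses the current leader. The probabilities of deviating are summable, so this sequence has positive probability.

**3) Scope:** The results are almost sure statements over an infinite horizon, not finite-time regret bounds. The counterexamples use arms with matching effective delay laws. Theorem 5 shows that some tuning is necessary for two arms. We do not know whether it extends to $K\ge3$.

## 6 Conclusion

The zero-delay monopoly criterion is valid for all feedback functions exactly when the expected number of pending reviews is $O(\sqrt t)$. For power-law preferences it is valid under all delays. In that case delay cannot replace incentives, and keeping two arms at positive market share takes more than $O(\sqrt t)$ payments.

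## APPENDIX

## A Preliminaries and Proof of Lemma 1

We use two theorems of Lévy. The zero–one law states that $\mathbb P(E\mid\mathcal F_t)\to1_E$ almost surely. The conditional Borel–Cantelli lemma states that a sum of adapted indicators is finite when the sum of their conditional probabilities is finite, and is asymptotic to that sum otherwise.

Write $\underline\nu=\min_a\nu_a$, and let $\mathcal C_{ab}$ be the event that arms $a\ne b$ both survive.

**Pending reviews.** Let $\xi^{(1)},\xi^{(2)},\ldots$ be the effective delays of the successive pulls of arm $a$ after a fixed time. If the pulls stop, continue the sequence with independent copies. The sequence is i.i.d. Define

$$J_m=\sum_{j\le m}1\{\xi^{(j)}<\infty\},\qquad P_m=\sum_{j\le m}1\{m-j<\xi^{(j)}<\infty\}.$$

When exactly $m$ of these pulls have been made, the $j$th is at least $m-j$ rounds old. So at most $P_m$ of their reviews are pending, and the number of positive reviews received from them lies in

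$$[J_m-P_m,\ J_m].\tag{2}$$

Also, $\mathbb EP_m=\sum_{s<m}h_a(s)$.

**Proof of Lemma 1.** For every $d$, we have $P_m\le d+\sum_{j\le m}1\{d<\xi^{(j)}<\infty\}$. Since $h_a(d)\to0$, the strong law gives $P_m=o(m)$. Part (i) follows from (2). For (ii), note that

$$p_a(t+1)\ge \frac{f(\theta_a)}{Kf(t+\max_i\theta_i)},$$

and apply conditional Borel–Cantelli. ∎

**Removing the policy.** On the event that no payment is made after round $t_0$, the process agrees with the one whose policy is stopped at $t_0$. The law of the latter is absolutely continuous with respect to the unpaid law, because (1) is bounded below during the first $t_0$ rounds. It therefore suffices to prove Theorems 2(a) and 5 without payments.

**Exponential embedding.** Starting at any fixed time, give each arm $i$ independent $\mathrm{Exp}(1)$ variables $E_{i,0},E_{i,1},\ldots$, independent of the delay sequences. In continuous time, arm $i$ accumulates hazard at rate $f(x_i)$. After $m$ pulls, it is pulled again when the newly accumulated hazard reaches $E_{i,m}$. Each pull is one round, after which all levels are updated.

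By memorylessness, this reproduces (1). Multiplying all rates by a constant does not change the choices. For every surviving arm, the sum of its waiting times equals the total duration of all rounds. Hence these sums agree for $a$ and $b$ on $\mathcal C_{ab}$. Unlike in the zero-delay case, they are not independent.

## B Proof of Theorem 2(a)

By (SR), choose $C_0$ such that

$$\sum_i\sum_{j<s}h_i(j)\le(1-\max_i\nu_i)\,C_0\sqrt s\qquad(s\ge1),$$

and put $A=2C_0+3$. If $Y$ is a sum of independent indicators with mean at most $C_0\sqrt s$, then $\mathbb Ee^Y\le e^{2C_0\sqrt s}$. Thus

$$\mathbb P(Y>A\sqrt s)\le e^{-3\sqrt s},\qquad\text{and}\qquad\sum_{s\ge1}e^{-3\sqrt s}<0.1.\tag{3}$$

We fix a pair of arms and show that $\mathbb P(\mathcal C_{ab})=0$.

### B.1 Separating Two Arms

**Lemma 7.** *For every $H\ge1$ there are $\ell_0,\delta>0$ with the following property. Condition on $\mathcal F_\sigma$ at a stopping time $\sigma<\infty$. Put $y=\min\{x_a(\sigma),x_b(\sigma)\}$ and $z_i=x_i(\sigma)-y$. Suppose that $\ell\ge\ell_0$ and*

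$$f(y+\ell)\le Hf(y),\qquad f(y+z)\ge\frac{z}{H\ell}f(y)\quad(z\ge0).\tag{4}$$

*Let $G$ be the following event. For $i\in\{a,b\}$ and all $m\ge0$, while arm $i$ has had exactly $m$ pulls since $\sigma$, at most $H\sqrt{\ell+z_i+m}$ of its reviews pending at $\sigma$ have arrived. Then*

$$\mathbb P(G\cap\mathcal C_{ab}\mid\mathcal F_\sigma)\le1-\delta.$$

*Proof.* Constants depend only on $H$ and the effective delay laws. Assume $z_b=0$. Let $\varphi(z)=f(y)/f(y+z)$ for $z\ge0$, and $\varphi(z)=1$ for $z<0$. This function is nonincreasing, and (4) gives

$$\varphi(z)\ge1/H\quad(z\le\ell),\qquad\varphi(z)\le\frac{2H\ell}{\ell+z}\quad(z>-\ell).$$

Use the embedding from time $\sigma$, with rates divided by $f(y)$.

*Step 1: independent bounds on the waiting times.* Put $v_{i,m}=z_i+\nu_im$. Say that $(i,m)$ lies in block $j\ge0$ if $2^j\ell\le\ell+v_{i,m}<2^{j+1}\ell$. In that block, $\ell+z_i+m\le2^{j+1}\ell/\underline\nu$.

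By Kolmogorov's inequality, the probability that $|J_m-\nu_im|>\kappa2^{2j/3}\sqrt\ell$ somewhere in block $j$ is at most $C\kappa^{-2}2^{-j/3}$. Fix $\kappa$ large. Together with (3), this gives an event $G'$ of probability at least $1/2$ on which, for both arms, no such deviation occurs and $P_m\le A\sqrt m$ for all $m$. The event $G'$ is independent of the exponentials.

By (2), on $G\cap G'$, while arm $i$ has had $m$ pulls,

$$|x_i-y-v_{i,m}|\le r_j:=C_12^{2j/3}\sqrt\ell,$$

where $j$ is the block of $(i,m)$. The total waiting time of arm $i$ then lies between

$$R_i^-=\sum_mE_{i,m}\,\varphi(v_{i,m}+r_j)\quad\text{and}\quad R_i^+=\sum_mE_{i,m}\,\varphi(v_{i,m}-r_j).$$

The intervals $[R_a^-,R_a^+]$ and $[R_b^-,R_b^+]$ and the event $G'$ are independent. On $G\cap G'\cap\mathcal C_{ab}$ the intervals intersect. So it suffices to bound from below the probability that they are disjoint.

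*Step 2: moments.* Take $\ell_0$ so large that $r_j\le2^j\ell/4$ for all $j$. Block $j$ has at most $C2^j\ell$ terms, with coefficients at most $3H2^{-j}$. Hence $\operatorname{Var}R_i^\pm\le C\ell$.

For $k=\lceil2r_j/\nu_i\rceil$, we have $\varphi(v_{i,m}+r_j)\ge\varphi(v_{i,m+k}-r_j)$. By telescoping, block $j$ contributes at most $3H2^{-j}k$ to $\mathbb ER_i^+-\mathbb ER_i^-$. Summing over $j$ gives

$$\mathbb ER_i^+-\mathbb ER_i^-\le C\sqrt\ell.$$

*Step 3: disjointness.* The terms of $R_b^\pm$ with $m\le\ell/2$ have coefficients in $[1/H,1]$. Apply the Berry–Esseen theorem to these terms and Chebyshev's inequality to the rest. For each fixed $\Lambda$ and all large $\ell$, each of the events

$$R_b^-\ge\mathbb ER_b^-+\Lambda\sqrt\ell,\qquad R_b^+\le\mathbb ER_b^+-\Lambda\sqrt\ell$$

has probability at least some $\delta_\Lambda>0$. Independently, with probability at least $1/2$, both $R_a^\pm$ are within $C\sqrt\ell$ of their means.

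Suppose the latter holds, and take $\Lambda$ large. If $\mathbb ER_b^-\ge\mathbb ER_a^-$, the first event gives $R_b^->R_a^+$. Otherwise, the second gives $R_b^+<R_a^-$. The lemma follows with $\delta=\delta_\Lambda/4$. ∎

### B.2 The Case Where $f(3x/2)\le16f(x)$ for Arbitrarily Large $x$

We first find arbitrarily large $n$ such that

$$f(3n/2)\le16f(n),\qquad \frac{f(x)}x\ge\frac{f(n)}{3n}\quad(x\ge n).\tag{5}$$

Monotonicity and (R) imply $f(x)/x\to\infty$. Given $x_0$ with $f(3x_0/2)\le16f(x_0)$, let $\kappa=\inf_{x\ge x_0}f(x)/x>0$. Pick $x_1\ge x_0$ with $f(x_1)\le2\kappa x_1$, and put $n=\max\{x_0,2x_1/3\}$. Then $f(n)\le f(x_1)\le3\kappa n$, which gives the second inequality. The first is immediate if $n=x_0$. Otherwise, $f(3n/2)=f(x_1)\le3\kappa n\le3f(n)$.

Work on $\mathcal C_{ab}$. By (3) and Lemma 1(i), at all late times each arm $i\in\{a,b\}$ has at most $A'\sqrt{x_i}$ pending reviews, where $A'=2A/\sqrt{\underline\nu}$.

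For $n$ satisfying (5), let $\sigma$ be the first time both levels are at least $n$. For all large such $n$,

$$n\le y\le n+A'\sqrt n+1\le5n/4.$$

Take $\ell=n/4$ and $H=\max\{192,3A'\}$. Then (5) implies (4). Moreover, arm $i$ has at most $A'\sqrt{5\ell+z_i}$ reviews pending at $\sigma$, so $G$ is certain given $\mathcal F_\sigma$.

Thus, on $\mathcal C_{ab}$, Lemma 7 gives $\mathbb P(\mathcal C_{ab}\mid\mathcal F_t)\le1-\delta$ at infinitely many times. The zero–one law yields $\mathbb P(\mathcal C_{ab})=0$.

### B.3 The Case Where $f(3x/2)>16f(x)$ for All Large $x$

Here the relevant scale can be much smaller than the levels. We therefore control how fast old reviews arrive, rather than their total number. Let

$$Q(t,s)=\#\{(i,r):r\le t<r+\xi_{i,r}\le t+s\}.$$

Call $t$ *$L$-calm* if $Q(t,L)=0$ and $Q(t,s)\le A\sqrt s$ for all $s\ge1$. This is an $\mathcal F_t$-measurable event.

**Lemma 8.** *For every $L$, almost surely infinitely many times are $L$-calm.*

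*Proof.* Extend $\xi_{i,r}$ to all $r\in\mathbb Z$. This can only increase $Q$. Now $Q(t,s)$ is a sum of independent indicators, each of mean at most $\max_i\nu_i<1$. Its mean is

$$\sum_i\sum_{j\ge0}\big(h_i(j)-h_i(j+s)\big)=\sum_i\sum_{j<s}h_i(j).$$

Hence $\mathbb P(Q(t,L)=0)>0$. Conditioning on this event preserves independence and multiplies each indicator's mean by at most $(1-\max_i\nu_i)^{-1}$. By (3), the remaining requirements then hold with probability at least $0.9$. The ergodic theorem finishes the proof. ∎

We will choose a large power of two $L_0$, and then $L$. By the zero–one law, it suffices to bound

$$p:=\mathbb P(\mathcal C_{ab}^c\mid\mathcal F_t)$$

below by a positive constant at every $L$-calm time. Fix such a time and condition on $\mathcal F_t$.

Let $n=\max_ix_i(t)$. Let $\ell\ge L_0$ be the least power of two such that $f(n+2z)\ge16f(n+z)$ for all powers of two $z\ge\ell$. It exists by the assumption of this case. Rounding $z$ up and $z'$ down to powers of two gives

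$$\min\Big\{1,\frac{f(n+z)}{f(n+z')}\Big\}\le(4z/z')^4\qquad(z\ge\ell,\ z'>0).\tag{6}$$

Choose $d$ with $\mathbb P(\xi_{i,1}\le d)\ge\underline\nu/2$ for all $i$, and put $c_0=\underline\nu/(8K^2)$.

**Subcase 1: $\ell>L_0$.** By minimality, $f(n+\ell)<16f(n+\ell/2)$.

*Step 1: the top level rises linearly.* Let

$$Q'(s)=\#\{(i,r):t<r\le t+s<r+\xi_{i,r}<\infty\}.$$

Let $G_0$ be the event that

$$\max_ix_i(t+s)\ge n+c_0s\quad(s\ge\ell),\qquad Q'(s)\le A\sqrt{s\vee\ell}\quad(s\ge0).$$

In each round, with conditional probability at least $\underline\nu/(2K)$, an arm of highest level is pulled and its effective delay is at most $d$. Each such round adds one to $\sum_i(x_i-n)_+$ within $d$ rounds. Azuma's inequality and (3) therefore give $\mathbb P(G_0^c)\le\epsilon_0$, where $\epsilon_0\to0$ as $L_0\to\infty$.

*Step 2: an arm that falls behind is likely to die.* Let $\bar x_i(s)$ be $x_i(t)$ plus the number of pulls of $i$ in $(t,t+s]$ with finite effective delay. Then

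$$\bar x_i(s)-Q'(s)\le x_i(t+s)\le\bar x_i(s)+A\sqrt s.$$

For a small $\eta$ with $1/\eta$ an integer, let $\rho_i$ be the first $s\ge\ell/\eta$ such that $\bar x_i(s)\le n+\eta s$.

Condition on the history up to $\rho_i=s_1<\infty$. Consider a time $t+s$, with $s\ge s_1$, at which the top level is at least $n+c_0s$ and arm $i$ has had at most $\eta s_1$ further pulls. By (6),

$$p_i(t+s+1)\le\Big(\frac{4(2\eta s_1+A\sqrt s)}{c_0s}\Big)^4.$$

The sum of these bounds over $s\ge s_1$ is at most $C(\eta^4s_1+1)$, where $C$ depends only on $A$ and $c_0$. Fix $\eta$ with $C\eta^3\le1/4$, and require $L_0\ge4C$. The sum is then at most $\eta s_1/2$.

By Markov's inequality, with conditional probability at least $1/2$, either $G_0$ fails or arm $i$ gets at most $\eta s_1$ further pulls. Hence $\mathbb P(\rho_i<\infty)\le2p+2\epsilon_0$ for $i\in\{a,b\}$. The event $G_1=G_0\cap\{\rho_a=\rho_b=\infty\}$ therefore satisfies

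$$\mathbb P(G_1^c)\le4p+5\epsilon_0.\tag{7}$$

*Step 3: arms that keep up can be separated.* Let $\sigma$ be the first time both levels are at least $n+\ell/2$. On $G_1$, both levels at time $t+\ell/\eta$ are at least $n+\ell-A\sqrt{\ell/\eta}$. So $\sigma-t\le\ell/\eta$ if $L_0$ is large. At most $1+2A\sqrt{\ell/\eta}\le\ell/4$ positive reviews arrive in round $\sigma$. Hence, on $G_1$,

$$n+\ell/2\le y\le n+3\ell/4.$$

Whenever these inequalities hold, (4) holds at scale $\ell/4$ for every $H\ge16$. Indeed, $f(y+\ell/4)\le f(n+\ell)\le16f(y)$. For $z\ge4\ell$, (6) gives $f(y+z)\ge(z/(4\ell))f(y)$. For smaller $z$, this follows from monotonicity.

Suppose that arm $i\in\{a,b\}$ has had $m$ pulls since $\sigma$ at time $t+s$. On $G_1$, either $s<\ell/\eta$ or

$$\eta s<\bar x_i(s)-n\le\ell/\eta+m.$$

In both cases $s\le(\ell+m)/\eta^2$. The number of reviews pending at $\sigma$ that have arrived is thus at most

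$$Q'(\sigma-t)+Q(t,s)\le(4A/\eta)\sqrt{\ell/4+m}.$$

So $G_1\subseteq G$ for $H=\max\{16,4A/\eta\}$, which does not depend on $L_0$.

Take $L_0\ge4\ell_0$, and so large that $\epsilon_0\le\delta/10$. Lemma 7 and (7) give $1-p\le1-\delta+4p+5\epsilon_0$. Therefore $p\ge\delta/10$.

**Subcase 2: $\ell=L_0$.** Let $c$ be an arm of level $n$. We bound the probability that every later user pulls $c$.

For large $L$, with probability at least $1/2$, the delays satisfy

$$\#\{1\le r\le s-d:\xi_{c,t+r}\le d\}\ge c_0s\qquad(s\ge L).$$

Condition on such delays. As long as only $c$ is pulled, no other level changes during the first $L$ rounds, so $p_c\ge1/K$. For $s\ge L$, arm $c$ has level at least $n+c_0s$, and the others have level at most $n+A\sqrt s$. By (6), the probability that $c$ is pulled forever is at least

$$K^{-L}\Big(1-K\sum_{s\ge L}\Big(\frac{4(L_0+A\sqrt s)}{c_0s}\Big)^4\Big).$$

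For large $L$ this is at least $K^{-L}/2$, so $p\ge K^{-L}/4$.

In both subcases $p$ is bounded below. Hence $\mathbb P(\mathcal C_{ab})=0$. Since at least one arm survives, Theorem 2(a) follows. ∎

## C Proofs of Theorem 2(b) and Proposition 4(a)

Write $\nu,h,\theta$ for the common parameters. Suppose that integers $0=T_0<t_1<T_1<t_2<\cdots$ satisfy, with $w_k=t_kh(t_k)$,

$$T_{k-1}\le\frac{w_k}{16},\qquad h(T_k-t_k)\le\frac{h(t_k)}2,\qquad\sum_k\frac{1024}{t_kh(t_k)^2}\le\epsilon.\tag{8}$$

Put $n_0=0$ and $n_k=\nu t_k/2-3w_k/8$. Since $\nu t_k/8\le n_k\le\nu t_k/2$ and $T_{k-1}\le\nu t_k/16$, these numbers increase to infinity. Let $f$ be any nondecreasing function that is constant on each interval $[\theta+n_k,\theta+n_{k+1})$.

Generate the choices from independent uniform variables $V_r$, with $I_r=1$ exactly when $V_r\le p_1(r)$. Define fair coins by $I_r^0=1$ if $V_r\le1/2$, and $I_r^0=2$ otherwise. Set

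$$Y_{a,k}=\#\{r\le t_k:I_r^0=a,\ r+\xi_{a,r}\le t_k\},$$

$$Y'_{a,k}=\#\{r\le t_k:I_r^0=a,\ r+\xi_{a,r}\le T_k\}.$$

Both have variance at most $t_k$. Their means satisfy

$$\mathbb EY_{a,k}\le\frac{\nu t_k-w_k}2=n_k-\frac{w_k}8,\qquad \mathbb EY'_{a,k}\ge\frac{\nu t_k}2-\frac{w_k}4=n_k+\frac{w_k}8.$$

By Chebyshev's inequality and (8), with probability at least $1-\epsilon$,

$$Y_{a,k}<n_k-T_{k-1}\quad\text{and}\quad Y'_{a,k}>n_k+T_{k-1}\qquad\text{for all }a,k.$$

On this event we show by induction that $S_a(T_k)\ge n_k$ for both arms. Assume this for $k-1$. Let $T_{k-1}\le r<t_k$, and suppose that users have followed the coins in rounds $T_{k-1}+1,\ldots,r$. Then

$$n_{k-1}\le S_a(r)\le T_{k-1}+Y_{a,k}<n_k.$$

Both arms have the same weight, so the next user also follows the coin. This continues through round $t_k$. Consequently $S_a(T_k)\ge Y'_{a,k}-T_{k-1}>n_k$.

Both arms therefore survive. Since $T_{k-1}/t_k\to0$, the strong law for the coins gives $N_1(t_k)/t_k\to1/2$.

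**Theorem 2(b).** If (SR) fails, then $\limsup\sqrt t\,h(t)=\infty$, while $h(t)\to0$. So $t_k$ and $T_k$ can be chosen recursively to satisfy (8). Choose the step heights so that $f(x)\ge\max\{f_0(x),x^2\}$. ∎

**Proposition 4(a).** Take $\mathbb P(\tau>s)=e^{-\sqrt{\ln(s+1)}}$, independently of the rewards. With $j=k+k_0$, let

$$t_k=\lfloor e^{16j^2}\rfloor-1,\qquad T_k=t_k+\lceil e^{(4j+1)^2}\rceil.$$

Then $h(t_k)\ge\nu e^{-4j}$, $h(T_k-t_k)\le\nu e^{-4j-1}$, and $T_{k-1}\le3e^{(4j-3)^2}$. So (8) holds for large $k_0$. Give the $k$th step height $(\theta+n_{k+1})^\alpha$. Since $\ln n_{k+1}/\ln n_k\to1$, we have $x^\alpha\le f(x)\le x^{\alpha+o(1)}$. ∎

## D Proofs of Theorem 3 and Proposition 4(b)

The effect of pending reviews may now be far larger than the noise. We cancel it by comparing two continuations of the same history.

### D.1 Review Noise

Let $\pi_{i,k}=\mathbb P(\xi_{i,1}=k)$, and set $N_i(t)=0$ for $t\le0$. Define $W_i$ by

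$$S_i(t)=\sum_{0\le k<\infty}\pi_{i,k}N_i(t-k)+W_i(t).\tag{9}$$

For fixed $t<t'$,

$$W_i(t')-W_i(t)=\sum_{r\le t'}1\{I_r=i\}\big(1\{t<r+\xi_{i,r}\le t'\}-\mathbb P(t<r+\xi_{i,r}\le t')\big).$$

The summands are martingale differences bounded by one. Their conditional variances sum to at most $t'-t$. By Burkholder (1973), such a sum has fourth moment at most $C(v^2+1)$ when its conditional variances sum to at most $v$. Thus $\mathbb E|W_i(t')-W_i(t)|^4\le C(t'-t)^2$.

For $m$ a power of two, decompose $[0,t]$ into dyadic intervals, with at most one of each length. This gives

$$\mathbb E\max_{t\le m}|W_i(t)|\le C\sum_{j\ge0}2^{j/4}(m2^{-j})^{1/2}\le C\sqrt m.\tag{10}$$

The bound extends to all $m$, and it holds for every nonanticipating rule of choosing arms.

### D.2 Arms with Small Market Share

Work on $\{B_t=O(t^\gamma)\}$, and let $y_i(t)=N_i(t)+\theta_i+1$. By Lemma 1(i), the top level is eventually at least $\underline\nu t/(2K)$. Since $f$ is power-like, eventually

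$$p_i(t+1)\le C(y_i(t)/t)^\alpha.\tag{11}$$

Also, $N_i(t)=\sum_{r\le t}p_i(r)+o(t)$ almost surely.

Take any $\delta>0$ with $C(2\delta)^\alpha\le\delta$. If $y_i(t_0)\le\delta t_0$ at a sufficiently late time, induction gives $y_i(t)\le\delta t+o(t)\le2\delta t$ for all $t\ge t_0$. Hence either $\liminf N_i(t)/t>0$ or $N_i(t)/t\to0$.

In the second case, (11) gives $2p_i(r+1)\le(\gamma/2)y_i(r)/r$ eventually. By conditional Borel–Cantelli, for a finite random $C'$,

$$y_i(t)\le C't^\gamma+\frac\gamma2\sum_{1\le r<t}\frac{y_i(r)}r.$$

Induction yields $y_i(t)\le2C't^\gamma$. If $\gamma<1-1/\alpha$, then (11) is summable, so the arm has finitely many unpaid pulls.

It remains to exclude two arms with positive lower share. Fix a set $U$ of at least two arms and an integer $M$. Let $\mathcal C$ be the event that, for all $t\ge1$,

$$x_i(t)\ge t/M\quad(i\in U),\qquad B_t+\sum_{i\notin U}N_i(t)\le M\sqrt t.$$

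By a countable union, it suffices to prove $\mathbb P(\mathcal C)=0$. Suppose otherwise. On $\mathcal C$, the preferences $p_i(t)$ for $i\in U$ are bounded below by a constant $c_*>0$.

### D.3 Two Continuations

Fix distinct $a,b\in U$. We will choose $\Lambda\ge1$, then $\lambda$, and then a large time $n$. Constants below depend on none of these three parameters.

Run two copies that share $\mathcal F_n$ and are conditionally independent afterward. The first has the original law. The second, marked by primes, is *tilted*. In each unpaid round of $(n,2n]$ in which $p'_a,p'_b\ge c_*$, it moves probability $\lambda/\sqrt n$ from $b$ to $a$. Here $p'$ still denotes the untilted preferences (1).

Each tilted round multiplies the second moment of the likelihood ratio by at most $1+2\lambda^2/(c_*n)$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal C'\text{ fails}\mid\mathcal F_n)\le e^{\lambda^2/c_*}\,\mathbb P(\mathcal C\text{ fails}\mid\mathcal F_n)^{1/2}.$$

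The zero–one law now gives, for every fixed $\lambda$,

$$\mathbb P(\mathcal C\cap\mathcal C')\to\mathbb P(\mathcal C).\tag{12}$$

Use the norm $\|y\|=\sup_{t\ge0}|y(t)|/(t\vee n)$. Put $d=\lfloor\sqrt n\rfloor$ and $\varepsilon=\max_ih_i(d)$, so that $\varepsilon\to0$. Separate the long and short delays by defining

$$D_i(t)=\sum_{d<k<\infty}\pi_{i,k}\big(N_i(t)-N_i(t-k)\big),$$

$$\widetilde W_i(t)=W_i(t)-\sum_{k\le d}\pi_{i,k}\big(N_i(t)-N_i(t-k)\big).$$

Let $Z_i(t)=\widetilde W_i(t)+\nu_i\sum_{r\le t}(1\{I_r=i\}-p_i(r))$. Then (9) becomes

$$x_i(t)=\theta_i+\nu_iN_i(t)-D_i(t)+\widetilde W_i(t)=\theta_i+\nu_i\sum_{r\le t}p_i(r)-D_i(t)+Z_i(t).\tag{13}$$

The same holds in the second copy. Directly from the definition,

$$|D_i(t+1)-D_i(t)|\le\varepsilon,\qquad\|D_i-D'_i\|\le2\varepsilon\|N_i-N'_i\|.\tag{14}$$

Let $\kappa(t)$ be $\lambda/\sqrt n$ times the number of tilted rounds up to $t$. Write $Z'_a=Z_a^\circ+\nu_a\kappa$ and $Z'_b=Z_b^\circ-\nu_b\kappa$. For the other arms, put $Z_i^\circ=Z'_i$.

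Each of $Z_i$ and $Z_i^\circ$ consists of review noise, a term bounded by $d$, a martingale with bounded increments, and a drift bounded by the number of paid rounds. Apply (10) and Doob's inequality on the intervals $[0,2^jn]$. The review noise and the martingale then have expected norm $O(n^{-1/2})$, uniformly in $\lambda$. On $\mathcal C\cap\mathcal C'$, the other two terms have norm $O(n^{-1/2})$.

By Markov's inequality and (12), we can fix $\Lambda$ so that, for every $\lambda$ and all large $n$, with positive probability both $\mathcal C$ and $\mathcal C'$ hold and

$$\|\widetilde W_i\|,\ \|\widetilde W'_i\|,\ \|Z_i\|,\ \|Z_i^\circ\|\le\Lambda/\sqrt n\qquad(i\in U).\tag{15}$$

We show that no such pair of paths exists when $\lambda$ is large.

### D.4 Deterministic Comparison

Fix such a pair. For $i\in U$, put

$$\phi_i(r)=\frac1{f(x_i(r))},\quad\psi(t)=\frac t{f(t)},\quad\zeta=\frac{\Lambda+\lambda}{\sqrt n},\quad\Delta=\max_{i\in U}\|x_i-x'_i\|\le1.$$

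For a sequence $y$ and $t\ge n$, define

$$\langle y\rangle_{i,t}=\sum_{r\ge t}\phi_i(r)\big(y(r+1)-y(r)\big).$$

Define $\langle y\rangle'_{i,t}$ in the same way using $\phi'_i$.

The weights $\phi_i(r)$ are nonincreasing and comparable to $1/f(r)$, and $\sum_{r\ge t}1/f(r)\le C\psi(t)$. Summation by parts therefore gives, in both copies,

$$\sum_{r\ge t}r\big(\phi_i(r)-\phi_i(r+1)\big)\le C\psi(t),\qquad|\langle y\rangle_{i,t}|\le C\|y\|\psi(t).\tag{16}$$

*Step 1: a common clock.* Let

$$\Phi(x)=\sum_{k\ge0}\frac1{f(x+k)},\qquad R(t)=\sum_{r\ge t}\frac1{\sum_jf(x_j(r))}.$$

Monotonicity of $f$ gives

$$0\le\langle x_i\rangle_{i,t}-\Phi(x_i(t))\le\sum_{r\ge t}\big(x_i(r+1)-x_i(r)\big)\big(\phi_i(r)-\phi_i(r+1)\big).$$

By the first equality in (13) and by (15), level increments are at most $C\Lambda r/\sqrt n$ in both copies. Also, $\phi_i(r)p_i(r+1)=1/\sum_jf(x_j(r))$ for every $i$. So (13) and (16) yield, in both copies,

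$$\Phi(x_i(t))=\nu_iR(t)-\langle D_i\rangle_{i,t}+\langle Z_i\rangle_{i,t}+O(\Lambda n^{-1/2}\psi(t)).\tag{17}$$

*Step 2: the long delays cancel.* We claim that

$$\big|\langle D_i\rangle_{i,t}-\langle D'_i\rangle'_{i,t}\big|\le C\varepsilon(\Delta+\zeta)\psi(t).\tag{18}$$

By (13), $\nu_i\|N_i-N'_i\|\le\Delta+\|D_i-D'_i\|+2\zeta$. For large $n$, (14) therefore implies

$$\|D_i-D'_i\|\le C\varepsilon(\Delta+\zeta).\tag{19}$$

By (14) and (16), the left side of (18) is at most

$$C\|D_i-D'_i\|\psi(t)+\varepsilon\sum_{r\ge t}|\phi_i(r)-\phi'_i(r)|.$$

To bound the last sum, consider a block $[m,2m)$ with $m\ge n$. For $r<r'$ in this block, (13) gives

$$x_i(r')-x_i(r)\ge(\nu_ic_*-\varepsilon)(r'-r)-4m\zeta.$$

Hence, for any $z$, at most $Cm(\Delta+\zeta)$ times in the block satisfy $|x_i(r)-z|\le2m\Delta$.

Now $|\phi_i(r)-\phi'_i(r)|$ is the sum of $1/f(z)-1/f(z+1)$ over the levels $z\in\theta_i+\mathbb Z$ with

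$$\min\{x_i(r),x'_i(r)\}\le z<\max\{x_i(r),x'_i(r)\}.$$

Every such $z$ is at least $m/M$ and within $2m\Delta$ of $x_i(r)$. Summing first over $r$ and then over $z$ gives

$$\sum_{m\le r<2m}|\phi_i(r)-\phi'_i(r)|\le C(\Delta+\zeta)\psi(m).$$

Finally, sum over $m=2^jt$, using $\psi(2^jt)\le C2^{j(1-\alpha)}\psi(t)$. This proves (18).

*Step 3: the copies stay close.* Subtract the two versions of (17). We have

$$\Phi(x_i(t))-\Phi(x'_i(t))=-k_i\,\frac{x_i(t)-x'_i(t)}{f(t)}$$

for some $k_i=k_i(t)\in[1/C,C]$. By (16) and (18),

$$x_i(t)-x'_i(t)=-\frac{\nu_i}{k_i}f(t)\big(R(t)-R'(t)\big)+O\big((\zeta+\varepsilon\Delta)t\big).\tag{20}$$

Both copies have made $t$ pulls, so $|\sum_{i\in U}(N_i(t)-N'_i(t))|\le M\sqrt t$. By (13) and (19),

$$\sum_{i\in U}\frac{x_i(t)-x'_i(t)}{\nu_i}=O\big((\zeta+\varepsilon\Delta)t\big).$$

Divide (20) by $\nu_i$ and sum over $i\in U$. This shows that $f(t)|R(t)-R'(t)|=O((\zeta+\varepsilon\Delta)t)$. Substituting back gives $\Delta\le C(\zeta+\varepsilon\Delta)$. Thus $\Delta\le C\zeta$ for large $n$.

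*Step 4: contradiction.* At time $n$, the levels of the two copies coincide. Subtracting (17) at $t=n$, for $i=a$ and for $i=b$, gives

$$R(n)-R'(n)=\langle\kappa\rangle'_{a,n}+O\big((\Lambda n^{-1/2}+\varepsilon\zeta)\psi(n)\big),$$

$$R(n)-R'(n)=-\langle\kappa\rangle'_{b,n}+O\big((\Lambda n^{-1/2}+\varepsilon\zeta)\psi(n)\big).$$

On $\mathcal C'$, at least $n/2$ rounds are tilted when $n$ is large. So $\langle\kappa\rangle'_{a,n}$ and $\langle\kappa\rangle'_{b,n}$ are both at least $\lambda n^{-1/2}\psi(n)/C$. It follows that

$$\lambda\le C\Lambda+C\varepsilon(\Lambda+\lambda).$$

This fails for $\lambda>2C\Lambda$ and large $n$. Hence $\mathbb P(\mathcal C)=0$, which proves Theorem 3. ∎

### D.5 Proof of Proposition 4(b)

Let $u_t=N_1(t)-N_2(t)$. For $t\ge1$, offer a coupon on the less-pulled arm in round $t+1$ whenever $|u_t|>\sqrt t\ln t$. In paid rounds, $|u_t|$ has drift at most $-(g-1)/(g+1)$.

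By Azuma's inequality and Borel–Cantelli, both $W_i(t)$ and the martingale part of $u_t$ are $O(\sqrt t\ln t)$ almost surely. The sign of $u_t$ is constant during a run of paid rounds. Looking back to the last unpaid round therefore gives $u_t=O(\sqrt t\ln t)$. In particular, $N_1(t)/t\to1/2$.

By (9), $x_1(t)-x_2(t)=O(\sqrt t\ln t)$, so $p_1-p_2=O(t^{-1/2}\ln t)$. The drift of $u_t^2$ is thus $O(\ln^2t)$ in unpaid rounds, and at most $1-c\sqrt t\ln t$ in paid rounds, for some $c>0$.

The martingale part of $u_t^2$ has conditional variances $O(t\ln^2t)$. By the martingale strong law, it is $O(t\ln^2t)$. Summing over $[t,2t]$ shows that this interval contains $O(\sqrt t\ln t)$ paid rounds. A sum over dyadic intervals completes the proof. ∎

## E Proofs of Theorem 5 and Corollary 6

**Theorem 5.** Define

$$\Gamma(\nu,N)=\frac1\nu\int_{\nu N}^\infty\frac{dz}{f(z)}.$$

This function is strictly decreasing in both arguments. Use the embedding from time zero, and let $R_t$ be the total duration of the rounds after $t$.

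Suppose that arm $i$ survives, and fix $\epsilon>0$. By Lemma 1(i), its waiting time after $m$ pulls eventually lies between

$$\frac{E_{i,m}}{f((1+\epsilon)\nu_im)}\quad\text{and}\quad\frac{E_{i,m}}{f((1-\epsilon)\nu_im)}.$$

Moreover, $R_t$ lies between the sums of these waiting times over $m>N_i(t)$ and over $m\ge N_i(t)$. By the strong law, for all large $N$ and all real $k\ge N$,

$$(1-\epsilon)k-(1+\epsilon)N\le\sum_{N<m<k}E_{i,m}\le\sum_{N\le m\le k}E_{i,m}\le(1+\epsilon)k-(1-\epsilon)N.$$

A nonincreasing weight tending to zero is a mixture of indicators of initial intervals. We may therefore integrate these inequalities against the weights above. Taking $\epsilon$ small gives, for every $\beta>1$ and all large $t$,

$$\Gamma(\beta\nu_i,N_i(t))\le R_t\le\Gamma(\nu_i/\beta,N_i(t)).$$

Thus, almost surely on $\mathcal C_{12}$, eventually

$$\Gamma(\beta\nu_i,N_i(t))\le\Gamma(\nu_j/\beta,N_j(t))\qquad(\{i,j\}=\{1,2\}).\tag{21}$$

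This statement involves only the pull counts, so it holds in any construction of the process.

Couple all mean vectors using common delays, common uniform variables for the rewards, and common uniform variables for the choices. Let $\mu'_1>\mu_1$ and $\mu'_2<\mu_2$. By induction on $t$, $I_t=1$ implies $I'_t=1$, and $S'_1\ge S_1$, $S'_2\le S_2$. In particular, $N'_1\ge N_1$ and $N'_2\le N_2$.

Choose $\beta>1$ with $\beta^2<\min\{\nu'_1/\nu_1,\nu_2/\nu'_2\}$. If both arms survived in both processes, (21) would give

$$\Gamma(\beta\nu_1,N_1)\le\Gamma(\nu_2/\beta,N_2)<\Gamma(\beta\nu'_2,N'_2)\le\Gamma(\nu'_1/\beta,N'_1)<\Gamma(\beta\nu_1,N_1),$$

which is impossible.

Along each line $\mu_1+\mu_2=\text{constant}$, the events $\mathcal C_{12}$ are therefore pairwise disjoint up to null sets. At most countably many of them have positive probability. Fubini's theorem completes the proof. ∎

**Corollary 6.** Suppose that a consistent policy has $B_\infty<\infty$ with positive probability. By monopoly, there are an arm $a$ and an integer $m$ such that the following event has positive probability: arm $a$ is pulled at most $m$ times, and the guesses converge to the best arm. Here the policy is a learner, so it sees rewards only for arms that were pulled.

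Change $\mu_a$ within $(0,1)$ so that a different arm becomes uniquely best. If $a$ is the best arm and the runners-up are tied, then $K\ge3$, and we may instead choose a suboptimal arm $a$ that does not survive. On histories with at most $m$ pulls of $a$, the likelihood ratio between the two instances is bounded below. So the same event has positive probability in the new instance, contradicting consistency.

For the converse, the two arms have the same effective delay law when $\mu=(2/3,1/3)$, and this law violates (SR). Take equal biases, and take $f$, $T_k$ and $n_k$ from Appendix C. Make no payment as long as $\min_aS_a(T_k)\ge n_k$ at every checkpoint $T_k$. After the first failure, alternate coupons between the arms forever. Always guess the arm with the higher observed mean.

For every mean vector, both arms receive infinitely many reviews almost surely, so the policy is consistent. On the stated instance, Appendix C shows that no checkpoint fails with probability at least $1-\epsilon$. ∎
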